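\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\dhat}{\hat{d}}
\newcommand{\pth}{\mathtt{path}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Shallow leaf sets and phylogenetic forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a binary tree on $n$ leaves whose edge lengths lie between $f$ and $g$. Suppose that the distances between leaves are known up to an error $\eps<f/2$, except that those larger than $M$ may be missing. Mossel's theorem on distorted metrics states that one can compute in polynomial time a forest of disjoint subtrees of $T$ that covers the leaves and has at most $1+\frac{60n}{\sqrt2}2^{-(M-\eps)/2g}$ components, together with its edge lengths up to an error $2\eps$.

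We give a short, self-contained proof of this theorem, with a slightly smaller constant. Two sets of leaves are merged whenever each has a leaf close to the subtree spanned by the other. When no merge is possible, the subtrees are disjoint and few in number, and each is recovered by repeatedly joining siblings. No local trees are glued and no splits are extended.
\end{abstract}

\section{Introduction}

Distance methods in phylogeny infer a tree from estimates of the distances between its leaves; see \cite{SS} for background. With sequences of limited length, only the short distances can be estimated well. Erd\H{o}s, Steel, Sz\'ekely and Warnow \cite{ESSW1,ESSW2} showed that short distances suffice to find the whole tree if none of its edges is too far from the leaves.

Mossel \cite{Mossel} asked what can be found when some edges are too far. His answer is a forest from which the true tree is obtained by a small number of the following operations.

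\begin{Definition}[\cite{Mossel}]\label{def:add}
To {\em add an edge} to a forest, select a point in each of two components and join the two points. Each point is either an isolated leaf or a new vertex that subdivides an edge.
\end{Definition}

The proof in \cite{Mossel} builds a tree on a small ball around every leaf, and glues the trees that overlap by a super-tree algorithm. A variant that needs no prior bounds on the edge lengths appeared in \cite{DHJ}. The simplest approach we know is that of Daskalakis, Mossel and Roch \cite{DMR}, later extended to circular networks in \cite{RW}. They first cluster the leaves by a distance threshold, then find splits near each short path, and finally extend every split to its whole cluster. They also handle very short edges, which we do not consider. Their guarantee is stated for edges longer than $4\eps$.

These arguments use only a fraction of the range $M$ in which distances are reliable. The balls in \cite{Mossel} have radius about $M/6$, and the threshold in \cite{DMR} is about $M/2$. On a balanced tree the two algorithms return at least $n2^{-M/12g}$ and $n2^{-M/4g}$ trees, respectively. In particular, the argument in the arXiv version of \cite{Mossel} gives a bound of the form $1+n2^{-\Omega(M/g)}$, as announced in its abstract, but not the exponent $(M-\eps)/2g$ stated in its main theorem (see Appendix \ref{app}).

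Here we prove the theorem as stated, with that exponent. The proof rests on one notion. A set of leaves is {\em shallow} if, from every vertex of the subtree it spans and in every direction of that subtree, one of its leaves lies within distance $M/2$. The steps are as follows.
\begin{itemize}
\item Section \ref{sec:def} gives the definitions and the statement.
\item In Section \ref{sec:shallow} we show that two shallow sets that are close to each other have a shallow union, and that closeness can be tested on triples of leaves. Shallow sets whose subtrees intersect always pass the test. So intersections need not be avoided or located: further merging removes them.
\item In Section \ref{sec:tree} we recover the tree on a shallow set from a single four-point inequality, in which a missing distance is replaced by $M+\eps$.
\item In Section \ref{sec:forest} we merge sets for as long as possible and count those that remain.
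\end{itemize}

Several ingredients are borrowed. Four-point comparisons go back to Buneman \cite{Buneman}. Joining two subtrees as siblings unless a short quartet contradicts this is the idea of the witness--antiwitness method of \cite{ESSW2}. Finding the partition before any tree is the plan of \cite{DMR}, and a forest is grown by greedy merges in \cite{MHR}, where each merge is checked against the other trees. The count uses the standard division of a rooted tree into small subtrees hanging from a skeleton. Lemma \ref{lem:add} and its closest-pair proof are from \cite[Lemma 3.5]{Mossel}. To our knowledge, the merging rule and its analysis through shallow sets are new. Everything that we use is proved below.

\section{Definitions and main results}\label{sec:def}

Throughout, $T$ is a tree with a labeled leaf set $L$ of size $n\ge2$, and its internal vertices have degree $3$. Each edge $e$ has a length $d(e)$ with
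\begin{equation}\label{eq:fg}
f\le d(e)\le g .
\end{equation}
We write $\pth(u,v)$ for the path between two vertices and $d(u,v)$ for its length. For a subtree $X$, we write $d(u,X)$ for the distance from $u$ to the nearest vertex of $X$.

The {\em span} $\spn S$ of a nonempty set $S\subseteq L$ is the smallest subtree of $T$ containing $S$. It contains an edge exactly when $S$ meets both sides of that edge. It contains no leaf of $T$ outside $S$, and its vertices outside $S$ have degree $2$ or $3$ in it. Suppressing the vertices of degree $2$ gives the {\em restriction} $T|S$. An edge $e$ of $T|S$ is thus a path of $T$, and $d(e)$ denotes the length of that path.

\begin{Definition}[\cite{Mossel}; see also \cite{KZZ}]
Let $0<\eps<M$. A symmetric function $\dhat:L\times L\to\mathbb R_+\cup\{\infty\}$ is an {\em $(\eps,M)$ distortion} of $d$ if it is finite on every pair with $d(a,b)\le M$, and if every finite value satisfies $|\dhat(a,b)-d(a,b)|<\eps$.
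\end{Definition}

\begin{Theorem}\label{thm:main}
Assume (\ref{eq:fg}), and let $\dhat$ be an $(\eps,M)$ distortion of $d$ with $\eps<f/2$. From $\dhat$, $\eps$ and $M$ one can compute, in time polynomial in $n$,
\begin{itemize}
\item a partition $L_1,\dots,L_\alpha$ of $L$,
\item the trees $T_\beta=T|L_\beta$ for $1\le\beta\le\alpha$, and
\item for each edge $e$ of these trees, a number $\dhat(e)>0$ with $|\dhat(e)-d(e)|<2\eps$.
\end{itemize}
The spans $\spn{L_\beta}$ are vertex-disjoint, and $T$ is obtained from the forest $T_1,\dots,T_\alpha$ by adding $\alpha-1$ edges. Moreover,
\begin{equation}\label{eq:alpha}
\alpha\le\max\Bigl\{1,\;16n\,2^{-\frac{M-6\eps}{2g}}\Bigr\},
\qquad\text{and hence}\qquad
\alpha\le\Bigl\lfloor 1+\frac{60n}{\sqrt2}\,2^{-\frac{M-\eps}{2g}}\Bigr\rfloor .
\end{equation}
\end{Theorem}

This contains \cite[Theorem 2.1]{Mossel}, whose further hypothesis $M>7\eps$ is not needed. The application to sequence data in \cite{Mossel} uses that theorem only through its statement. The hypotheses of Theorem \ref{thm:main} are in force in Sections \ref{sec:shallow}--\ref{sec:forest}.

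\section{Shallow sets}\label{sec:shallow}

\begin{Definition}
A nonempty set $S\subseteq L$ is {\em shallow} if for every ordered pair $(u,v)$ of adjacent vertices of $\spn S$ there is a leaf $a\in S$ with
\[
v\in\pth(u,a)\qquad\text{and}\qquad d(u,a)\le M/2 .
\]
We call $a$ a {\em witness for $u$} in the direction of $v$.
\end{Definition}

Single leaves are shallow. We will often use the fact that $\dhat(a,b)$ is finite when $a$ and $b$ are within $M/2$ of a common vertex. For nonempty $A,B\subseteq L$, put
\[
\rho(A,B)=\min_{a\in A}d(a,\spn B).
\]
Note that $\rho$ is not symmetric.

\begin{Lemma}\label{lem:union}
If $A$ and $B$ are shallow, and $\rho(A,B)$ and $\rho(B,A)$ are at most $M/2$, then $A\cup B$ is shallow.
\end{Lemma}

\begin{proof}
An edge of $\spn A$ or of $\spn B$ already has witnesses in both directions. Any other edge $uv$ of $\spn{A\cup B}$ has all of $A$ on one side, say that of $v$, and all of $B$ on the other. A path from $A$ to $\spn B$ then passes through $v$ and $u$, so the leaf attaining $\rho(A,B)$ is a witness for $u$ in the direction of $v$. In the same way, the leaf attaining $\rho(B,A)$ is a witness for $v$ in the direction of $u$.
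\end{proof}

\begin{Lemma}\label{lem:overlap}
Let $A$ and $B$ be disjoint sets of leaves, with $A$ shallow. If $\spn A$ and $\spn B$ share a vertex, then $\rho(A,B)\le M/2-2f$.
\end{Lemma}

\begin{proof}
The tree $\spn A$ meets $\spn B$ but is not contained in it, so it has an edge $uv$ with $u\notin\spn B$ and $v\in\spn B$. As $v$ lies in both spans, it is not a leaf of $T$. It therefore has at least two edges in $\spn B$, and these must be its two edges other than $uv$. Let $a\in A$ be a witness for $u$ in the direction of $v$. Then $\pth(u,a)$ begins $u,v,w$ with $w\in\spn B$, and $d(a,w)\le M/2-2f$.
\end{proof}

We now test whether $\rho(A,B)$ is small.

\begin{Definition}
The set $A$ {\em reaches} the set $B$ if there are $a\in A$ and $b,b'\in B$, possibly with $b=b'$, such that
\begin{equation}\label{eq:reach}
\dhat(a,b)+\dhat(a,b')-\dhat(b,b')\le M-3\eps
\end{equation}
and all three terms are finite.
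\end{Definition}

\begin{Lemma}\label{lem:reach}
If $A$ reaches $B$, then $\rho(A,B)\le M/2$. If $B$ is shallow and $\rho(A,B)\le M/2-3\eps$, then $A$ reaches $B$.
\end{Lemma}

\begin{proof}
With $d$ in place of $\dhat$, the left side of (\ref{eq:reach}) equals $2d(a,\pth(b,b'))$. When its terms are finite, it is within $3\eps$ of that value. Since $\pth(b,b')\subseteq\spn B$, the first claim follows.

For the second, take $a\in A$ and $p\in\spn B$ with $d(a,p)\le M/2-3\eps$. If $p\in B$, let $b=b'=p$. Otherwise let $b,b'\in B$ be witnesses for $p$ in two different directions. In both cases $p\in\pth(b,b')$, and $a,b,b'$ are within $M/2$ of $p$. So the three terms are finite, and the left side of (\ref{eq:reach}) is at most $2d(a,p)+3\eps\le M-3\eps$.
\end{proof}

\section{Trees on shallow sets}\label{sec:tree}

\begin{Theorem}\label{thm:tree}
Given a shallow set $S$, one can compute in polynomial time the tree $T|S$ and, for each of its edges $e$, a number $\dhat(e)>0$ with $|\dhat(e)-d(e)|<2\eps$.
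\end{Theorem}

Let $D(a,b)=\dhat(a,b)$ when this is finite, and $D(a,b)=M+\eps$ otherwise. In both cases $D(a,b)<d(a,b)+\eps$. Consider the inequality
\begin{equation}\label{eq:cross}
\dhat(a,x)+\dhat(b,y)<D(a,b)+D(x,y),
\end{equation}
which is false if its left side is infinite.

\begin{Lemma}\label{lem:cross}
Let $a,b,x,y$ be leaves.
\begin{itemize}
\item[(i)] If an edge of $T$ separates $\{a,b\}$ from $\{x,y\}$, then (\ref{eq:cross}) is false.
\item[(ii)] Suppose that $\pth(a,b)$ and $\pth(x,y)$ both pass through a vertex $u$ and then through a vertex $v\neq u$. If $a,x$ are within $M/2$ of $u$ and $b,y$ are within $M/2$ of $v$, then (\ref{eq:cross}) is true.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Here $d(a,x)+d(b,y)\ge d(a,b)+d(x,y)+2f$. Since $f>2\eps$, the left side of (\ref{eq:cross}) exceeds $d(a,b)+d(x,y)+2\eps$, which exceeds the right side.

(ii) Put $s=d(a,u)+d(v,b)$ and $s'=d(x,u)+d(v,y)$, so that $s,s'\le M$. Either $D(a,b)=M+\eps$, or $D(a,b)>d(a,b)-\eps\ge s+f-\eps$. In both cases $D(a,b)\ge s+\eps$, and likewise $D(x,y)\ge s'+\eps$. The left side of (\ref{eq:cross}) is finite, so it is less than $d(a,x)+d(b,y)+2\eps\le s+s'+2\eps$.
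\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
We first find the tree, which is trivial if $|S|\le3$. A {\em clade} is one of the two components left when an edge is deleted from $T|S$, rooted at the end of that edge. We maintain a family of disjoint clades of known shape that cover $S$, starting with the single leaves. Shrinking each clade to its root turns $T|S$ into a binary tree $U$ whose leaves are the clades.

Suppose that there are at least four clades, and let $A,B$ be the leaf sets of two of them. We claim that these two clades have a common neighbor in $U$ if and only if (\ref{eq:cross}) is false for all $a\in A$, $b\in B$ and $x,y\in S\setminus(A\cup B)$.

If they have a common neighbor, then its third edge separates $A\cup B$ from the rest of $S$, and Lemma \ref{lem:cross}(i) applies. Otherwise their neighbors $u$ and $v$ are distinct. Of the three directions at $u$, one leads to $A$ and another to $v$. Let $a$ be a witness for $u$ in the direction of $A$, and $x$ a witness for $u$ in the third direction. Choose witnesses $b\in B$ and $y$ for $v$ in the same way. Then $x,y\notin A\cup B$, and Lemma \ref{lem:cross}(ii) applies. This proves the claim.

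Some two leaves of $U$ have a common neighbor. We find such a pair by the claim and join the two clades under a new root, which gives a larger clade. When three clades remain, we join them to one new vertex and obtain $T|S$.

We turn to the lengths. Let $e=uv$ be an edge of $T|S$. Take $a,a'\in S$ on the side of $u$ with $u\in\pth(a,a')$, and $b,b'\in S$ on the side of $v$ with $v\in\pth(b,b')$. Then
\[
d(e)=\tfrac12\bigl(d(a,b')+d(a',b)-d(a,a')-d(b,b')\bigr).
\]
We search for such a quadruple on which the four corresponding values of $\dhat$ are finite, and define $\dhat(e)$ by substituting these values. The error is less than $2\eps$, so $\dhat(e)>f-2\eps>0$.

To see that the search succeeds, let $a$ be a witness for $v$ in the direction of $u$, and $b$ a witness for $u$ in the direction of $v$. If $u$ is a leaf, let $a'=a=u$. Otherwise let $a'$ be a witness for $u$ in the direction that leads to neither $a$ nor $v$. Choose $b'$ symmetrically. Then $a,a',b$ are within $M/2$ of $u$, and $a,b,b'$ are within $M/2$ of $v$, so all four values are finite.

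The whole procedure makes $O(n)$ passes over the quadruples of leaves.
\end{proof}

\section{Forests from distorted metrics}\label{sec:forest}

We need two more facts about partitions of $L$. Neither involves $\dhat$.

\begin{Lemma}\label{lem:count}
Let $R$ be a real number. Suppose that $L$ is partitioned into $\alpha$ parts, and that $\max\{\rho(A,B),\rho(B,A)\}>R$ for all distinct parts $A,B$. Then $\alpha\le\max\{1,16n\,2^{-R/g}\}$.
\end{Lemma}

\begin{proof}
Let $k=\lfloor R/g\rfloor-2$. As $k>R/g-3$, it suffices to show that $\alpha\le\max\{1,2n2^{-k}\}$. This is trivial for $k\le0$, so let $k\ge1$.

Root $T$ at a new vertex in the middle of an edge, and let $L(v)$ be the set of leaves descending from $v$. Call $v$ {\em light} if $|L(v)|<2^k$, and {\em heavy} otherwise. A light vertex $v$ is within $k-1$ edges of a leaf of $L(v)$, since otherwise it would have $2^k$ descendants at depth $k$. This has the following consequence.
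\begin{itemize}
\item[$(*)$] Let $u,v$ be light non-root vertices at most three edges apart. If $L(u)\subseteq A$ and $L(v)\subseteq B$ for parts $A,B$, then $A=B$.
\end{itemize}
Indeed, $v\in\spn B$, and some leaf of $A$ is within $k+2$ edges of $v$. So $\rho(A,B)\le(k+2)g\le R$, and by symmetry $\rho(B,A)\le R$.

Applying $(*)$ to siblings, from the leaves upward, shows that $L(v)$ lies in a single part for every light $v$. If the root is light, then $\alpha=1$.

Otherwise the heavy vertices form a subtree containing the root. Let $t$ be the number of heavy vertices with no heavy child. Their sets $L(v)$ are disjoint, so $t\le n2^{-k}$. Exactly $t-1$ vertices have two heavy children; call them {\em forks}. Deleting the forks breaks the heavy subtree into descending paths. The lowest vertex of each path either has no heavy child or is the parent of a fork, so there are at most $2t-1$ paths.

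Every vertex on these paths has a light child. Light children of the same vertex, or of consecutive vertices of a path, are at most three edges apart. By $(*)$, all the leaves descending from the light children of one path lie in a single part. This accounts for every leaf, since the lowest heavy ancestor of a leaf is not a fork. Hence $\alpha\le2t-1<2n2^{-k}$.
\end{proof}

\begin{Lemma}\label{lem:add}
If the parts of a partition $L_1,\dots,L_\alpha$ of $L$ have vertex-disjoint spans, then $T$ is obtained from the trees $T|L_\beta$ by adding $\alpha-1$ edges.
\end{Lemma}

\begin{proof}
We use induction on $\alpha$, the case $\alpha=1$ being trivial. Choose distinct parts $A,B$ whose spans are closest, and let $P$ be the path connecting these spans. By minimality $P$ meets no third span, so the spans remain disjoint when $A$ and $B$ are replaced by $A\cup B$. Each end of $P$ is either a leaf forming a part by itself or a vertex of degree $2$ in its span. Thus $T|(A\cup B)$ arises from $T|A$ and $T|B$ by adding one edge, as in Definition \ref{def:add}.
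\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with the partition of $L$ into single leaves, and apply the following rule for as long as possible, in any order:
\begin{center}
{\em if two parts reach each other, replace them by their union.}
\end{center}
There are at most $n-1$ merges, each found by a pass over the triples of leaves. By Lemmas \ref{lem:reach} and \ref{lem:union}, all parts are shallow at all times. Theorem \ref{thm:tree} therefore gives the trees and the edge lengths for the final parts $L_1,\dots,L_\alpha$.

No two final parts reach each other. By Lemma \ref{lem:reach}, any two of them satisfy
\[
\max\{\rho(A,B),\rho(B,A)\}>M/2-3\eps .
\]
Since $2f>3\eps$, Lemma \ref{lem:overlap}, applied in both orders, shows that their spans are disjoint. By Lemma \ref{lem:add}, we obtain $T$ from the forest by adding $\alpha-1$ edges.

Lemma \ref{lem:count} with $R=M/2-3\eps$ gives the first bound in (\ref{eq:alpha}). The second follows because $\alpha$ is an integer and, as $\eps<g/2$,
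\[
16\cdot2^{\frac{5\eps}{2g}}<16\cdot2^{5/4}<39<\frac{60}{\sqrt2}. \qedhere
\]
\end{proof}

\appendix
\section{The balanced tree}\label{app}

This appendix justifies the comparison made in the introduction, and is not used in the proof. We take the example that serves as the lower bound in \cite{Mossel}. Let $T$ be a ball of large radius in the $3$-regular tree, with all edges of length $g$. Let $\dhat=d$ on pairs at distance at most $M$, and $\dhat=\infty$ on the others.

For $0\le s\le M$, the relation $\dhat(a,b)\le s$ is an equivalence relation on the leaves. Its classes have $2^{\lfloor s/2g\rfloor}$ leaves each, and their spans are disjoint. There are thus at least $n2^{-s/2g}$ classes.

The parts returned in \cite{DMR} are the components of a threshold graph with $s<M/2$, so there are at least $n2^{-M/4g}$ of them. The balls used in \cite{Mossel} are the classes for $s=(M-7\eps)/6$. Distinct balls share no edge, so none are glued, and at least $n2^{-M/12g}$ trees are returned. The last step of the proof there places every pair with $\dhat\le M$ in a single tree, whereas the construction ensures this only for $\dhat\le s$. When $M/g$ and $n$ are large, both counts exceed the bounds in (\ref{eq:alpha}).

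\end{document}
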